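# Regenerator location problem: Tripling the optical reach closes the integrality gap of the set covering formulation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optical network design; Regenerator placement; Integer programming; Connected dominating set; Primal-dual method

## Abstract

The regenerator location problem (RLP) has a set covering formulation whose linear relaxation can underestimate the optimum by a logarithmic factor. In this paper, we ask how much additional optical reach compensates for this error. For every connected network with nonnegative node costs, in which all node pairs must communicate, we construct in polynomial time a placement that is feasible for reach $3d$ and costs no more than the linear programming bound for reach $d$. Equivalently, the relaxation for reach $d$ is contained in the RLP polytope for reach $3d$. The factor 3 cannot be reduced, even for unit costs. With general costs, any smaller factor leaves an unbounded gap. As a consequence, we obtain a 3-approximation for minimizing the reach under a budget on general node costs, and we prove that this ratio is best possible unless $\mathcal P=\mathcal{NP}$. We also show that the neighborhood constraints alone require the factor 5, and that the factor 4 suffices when only a given set of terminals must communicate.

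## 1. Introduction

A signal in an optical network can be carried only over a limited distance, the *optical reach*. Longer connections must pass through regenerators, and the cost of equipping a site depends on its location. A designer can therefore pay either for more sites or for equipment with a longer reach. These two decisions lead to the following problems.

**Definition 1.** Given a connected network with positive edge lengths, nonnegative node costs and a reach $d$, a set of regenerator nodes is *feasible* if every two nodes are joined by a route on which the signal never travels more than $d$ without regeneration. The regenerator location problem (RLP) asks for a feasible set of minimum cost.

**Definition 2.** Given the network, the costs and a budget $K\ge0$, the *budgeted reach problem* asks for the smallest reach that admits a feasible set of cost at most $K$.

Sen, Murthy, and Bandyopadhyay (2008) identified the RLP with the connected dominating set problem, and Chen, Ljubić, and Raghavan (2010) solved it by branch and cut. Fujie (2004) and Rahman, Bandyopadhyay, and Aneja (2015) used a formulation with one constraint for each disconnecting set of nodes. Li and Aneja (2017) studied which of these constraints define facets, lifted the others, and built a branch-and-cut method on them. The linear programming (LP) bound of this formulation can be smaller than the optimum by a factor of order $\log n$ on $n$ nodes (see Censor-Hillel, Ghaffari, & Kuhn, 2014; Ene, Korula, & Vakilian, 2013). All of these works compare the bound and the optimum at the same reach.

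The reach itself is the objective in bottleneck problems. Hochbaum and Shmoys (1986) gave a 3-approximation for the center problem with a cost budget, and Chuzhoy et al. (2005) showed that this ratio is optimal. There the centers need not be connected to each other. Butenko, Kahruman-Anderoglu, and Ursulenko (2011) introduced the bottleneck connected dominating set problem, whose metric version is Definition 2 with unit costs. They gave a 3-approximation and proved hardness below the ratio 2. Wang and Du (2002) and Abu-Affash (2015) treated geometric versions with a bound on the number of relays.

With unit costs, a factor of 3 is easy to obtain by choosing nodes greedily, each three hops from those already chosen. With general costs, these nodes must be replaced by cheap neighbors, which may then be five hops apart. We know of no earlier guarantee below 5 for general costs.

In this paper, we ask by what factor the reach must be multiplied before the LP bound pays for an actual placement. We show that: (1) the factor 3 suffices for all networks and all nonnegative costs; (2) no smaller factor suffices, and the resulting ratio 3 for the budgeted reach problem with general costs is optimal unless $\mathcal P=\mathcal{NP}$; (3) for the starting formulation of Li and Aneja (2017), with general costs, the factor is exactly 5; and (4) the factor 4 suffices for an arbitrary set of terminals.

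Our procedure uses the disjoint neighborhoods of Hochbaum and Shmoys (1986), dual ascent (Wong, 1984), and the cycle contraction of Edmonds (1967) in its path-growing form (Gabow, Galil, Spencer, & Tarjan, 1986). The new step is to select the neighborhoods during the ascent, in an order that prevents two separate parts of the solution from paying for the same node.

Section 2 gives the formulation. Section 3 presents the procedure, and Section 4 derives its polyhedral consequences. Section 5 contains the lower bounds, Section 6 treats terminal sets, and Section 7 concludes.

## 2. Formulation of the RLP

Let $V$ be the set of $n$ nodes and $c\ge0$ the cost vector. We write $x(A)=\sum_{v\in A}x_v$. The *reachability graph* $M$ for reach $d$ joins two nodes when their network distance is at most $d$. We assume that $M$ is connected, since otherwise no set is feasible.

Distances in $M$ are counted in *hops*. Let $N(v)$ be the set of neighbors of $v$ in $M$, let $N[v]=N(v)\cup\{v\}$, and let $N[A]=\bigcup_{v\in A}N[v]$. The graph $M^k$ joins nodes that are at most $k$ hops apart.

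**Definition 3.** A set $L$ is *feasible for a graph* if every two nonadjacent nodes are joined by a path whose internal nodes lie in $L$.

Every connected dominating set is feasible, and the converse holds unless the graph is complete. Supersets of feasible sets are feasible. A set that is feasible for $M^k$ is feasible for reach $kd$.

A *disconnecting set of nodes* (DSN) is a set whose removal disconnects $M$. The relaxation of the set covering formulation is

$$
z_{LP}(M)=\min\{c^Tx:x\in Q(M)\},\qquad
Q(M)=\{x\in[0,1]^V:x(D)\ge1\text{ for every DSN }D\}. \tag{1}
$$

The binary points of $Q(M)$ are exactly the incidence vectors of feasible sets (Li & Aneja, 2017, Lemma 1). We denote their convex hull by $P(M)$ and their minimum cost by $z(M)$.

## 3. Primal-dual approach

If $M$ is complete, the empty set is feasible. We assume in this section that $M$ is not complete.

### 3.1. Description of the procedure

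The procedure designates certain closed neighborhoods $N[w]$ as *clusters*. A node $v$ is *uncovered* if $N[v]$ meets no cluster. We repeatedly use the following fact:

$$
\text{if }N[v]\text{ meets a cluster, then }v\text{ is within three hops of every node of that cluster.} \tag{2}
$$

The clusters lie in a sequence of node sets $R_0,\dots,R_q$, called *regions*. Each region has an account $Y_s$, and each node has a residual cost $\bar c_v$. At any time, $Z$ denotes $\{v\in R_q:\bar c_v=0\}$. To *charge* a set $C$, we subtract $\varepsilon=\min_{v\in C}\bar c_v$ from every residual cost in $C$ and add $\varepsilon$ to $Y_q$.

Region $R_0$ is the finished part of the network and has a fixed placement $L$. Every other region $R_s$ has a tentative placement $L_s(v)$ for each $v\in R_s$. If $1\le s<q$, it also has an *exit node* $e_s$. Two operations change the sequence of regions.

- **Open($w$).** Increase $q$ by one and make $N[w]$ a cluster. Set $R_q=N[w]$, $Y_q=0$, and $L_q(v)=\{v\}$ for all $v\in R_q$.
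- **Merge($s$).** If $s=0$, add $L_1(e_1),\dots,L_q(e_q)$ to $L$. If $s\ge1$, give each $v\in R_h$, $s\le h\le q$, the new tentative placement
$$
L_h(v)\ \cup\bigcup_{s\le g\le q,\ g\ne h}L_g(e_g), \tag{3}
$$
computed from the old placements. In both cases, replace $R_s$ by $R_s\cup\dots\cup R_q$ and $Y_s$ by $Y_s+\dots+Y_q$, and set $q=s$.

**Procedure 1.** Producing a placement for triple reach

```
set c̄ = c, q = 0, Y_0 = 0, and choose w with N[w] ≠ V.
make N[w] a cluster and set R_0 = N[w].
let L consist of a cheapest node of N(w), and charge N(w).
while (q > 0 or some node is uncovered) do
    if (q = 0)
        Open(w) for some uncovered node w.
    else if (no node of Z has a neighbor outside R_q)
        charge R_q \ Z.
    else
        choose v in Z with a neighbor u outside R_q, and set e_q = v.
        if (N[v] meets a cluster contained in R_s for some s < q)
            Merge(s).
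        else if (u lies in N[w] for some uncovered node w)
            Open(w).
        else
            add u to R_q and set L_q(u) = L_q(v) ∪ {u}.   (extension)
        end if
    end if
end while
return L.
```

### 3.2. Analysis

We say that a set *serves* a region if it is connected in $M^3$ and meets every cluster contained in that region.

**Lemma 1.** *The following properties hold before and after every iteration.*

(a) *The regions are pairwise disjoint, each region contains a cluster, and each cluster lies in a region. Moreover, $\bar c\ge0$, and $\bar c_v=c_v$ outside the regions.*

(b) *If $v\in N[R_s]$, then $N[v]$ meets a cluster contained in one of $R_0,\dots,R_s$.*

(c) *For $1\le s<q$, we have $e_s\in R_s$ and $\bar c_{e_s}=0$, and $N[e_s]$ meets a cluster in $R_{s+1}$.*

(d) *The set $L$ serves $R_0$, and $c(L)\le Y_0$. For $s\ge1$ and $v\in R_s$, the set $L_s(v)$ contains $v$, serves $R_s$, and costs at most $Y_s+\bar c_v$.*

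*In addition, every charged set contains a DSN.*

**Proof.** The properties hold initially, and the first charged set $N(w)$ is a DSN because $N[w]\ne V$. We consider the four kinds of iteration.

*Case 1: opening.* Since $w$ is uncovered, (b) shows that $N[w]$ meets no region. Thus (a) is preserved, and the nodes of the new region have residual costs equal to their original costs. This gives (d). Property (b) holds for the new region because it is itself a cluster. If the previous value of $q$ was positive, the new exit node $v$ has zero residual cost and has the neighbor $u\in N[w]$. This gives (c).

*Case 2: charging.* If $Z=\emptyset$, the charged set contains a cluster $N[w]$, and $N(w)$ separates $w$ from $R_0$. Otherwise, it contains $N[Z]\setminus Z$, which separates $Z$ from $R_0$. In both cases it contains a DSN, so it is nonempty. No quantity $Y_q+\bar c_v$ with $v\in R_q$ decreases. Hence (d) is preserved, as are (a)–(c).

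*Case 3: extension.* Suppose that $u\in R_s$ for some $s<q$. Then $v\in N[R_s]$, and by (b) the procedure would have merged. Hence $u$ lies in no region and $\bar c_u=c_u$. The set $L_q(v)\cup\{u\}$ serves the enlarged region. Since $\bar c_v=0$, it costs at most $Y_q+\bar c_u$.

No node of $N[u]$ is uncovered, since otherwise the procedure would have opened a region. All clusters lie in $R_0,\dots,R_q$, so (b) is preserved. Property (c) is unaffected.

*Case 4: merging.* Properties (a)–(c) are preserved when a final segment of the sequence is replaced by its union. It remains to prove (d).

Call $g+1$ the successor of $g$ for $\max\{s,1\}\le g<q$, and call $s$ the successor of $q$. For each such $g$, including $q$, the set $N[e_g]$ meets a cluster in the successor region. By (2), $e_g$ is within three hops of any set that serves that region. Also, $c(L_g(e_g))\le Y_g$.

If $s=0$, following successors from any $g\ge1$ leads to $0$. Hence the enlarged set $L$ serves the merged region and costs at most $Y_0+\dots+Y_q$.

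If $s\ge1$, the successors form a cycle on $s,\dots,q$, so following them from any $g\ne h$ leads to $h$. Hence (3) is connected in $M^3$. It contains $v$, meets all clusters of the merged region, and costs at most $Y_s+\dots+Y_q+\bar c_v$. □

**Theorem 1.** *For every connected, noncomplete graph $M$ and every $c\ge0$, Procedure 1 stops after at most $3n$ iterations. It returns a connected dominating set $L$ of $M^3$ with $c(L)\le z_{LP}(M)$.*

**Proof.** Each charge inside the loop reduces a positive residual cost to zero. Each opening or extension enlarges the union of the regions. There are no more merges than openings. This gives the bound $3n$.

At termination, $q=0$ and no node is uncovered. By Lemma 1, $L$ is connected in $M^3$ and meets every cluster. By (2), it dominates $M^3$.

Let $C_1,\dots,C_m$ be the charged sets and $\varepsilon_1,\dots,\varepsilon_m$ the amounts charged. Each $C_i$ contains a DSN. Therefore, for every $x\in Q(M)$,

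$$
c(L)\le Y_0=\sum_i\varepsilon_i\le\sum_i\varepsilon_i\,x(C_i)=\sum_{v\in V}(c_v-\bar c_v)x_v\le c^Tx.\qquad\square
$$

To illustrate the procedure, let $M$ be the cycle $1,2,\dots,8$, with $c_2=c_6=1$ and all other costs equal to 2. Take the clusters $N[1]$ and $N[5]$. Their cheapest nodes, 2 and 6, are four hops apart and do not form a feasible set for $M^3$.

The procedure charges $\{2,8\}$, $\{4,5,6\}$, $\{4,5,7\}$ and $\{3,7\}$, each by one unit. Node 7 then has zero residual cost, and a merge returns $L=\{2,6,7\}$. Its cost, 4, equals the total charge.

## 4. Polyhedral structure

Theorem 1 holds for all nonnegative costs, so it can be restated without reference to an objective.

**Theorem 2.** *For every connected graph $M$,*

$$
P(M)\subseteq Q(M)\subseteq P(M^3).
$$

**Proof.** Only the second inclusion needs proof. If $M$ is complete, both sets are the unit cube. Otherwise, let $x\in Q(M)$. Theorem 1 gives $z(M^3)\le c^Tx$ for all $c\ge0$. By the separation theorem, $x\in P(M^3)+\mathbb R_+^V$. Since supersets of feasible sets are feasible, increasing the coordinates of a point of $P(M^3)$ within the unit cube keeps it in $P(M^3)$. □

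Thus the unlifted DSN constraints for reach $d$, with the bounds $0\le x\le1$, imply every valid inequality for reach $3d$. This includes all lifted inequalities and all facets for that reach.

**Corollary 1.** *The budgeted reach problem has a polynomial-time 3-approximation.*

**Proof.** The optimal reach $d^*$ is one of the pairwise network distances. For each such distance $d$ with a connected reachability graph, run Procedure 1, or take the empty set if the graph is complete. Choose the smallest $d$ whose output costs at most $K$. Theorem 1 gives $d\le d^*$, and the output is feasible for reach $3d$. □

## 5. Lower bounds

In the constructions of this section, the network is $M$ itself, with unit edge lengths and $d=1$. The reachability graph for reach $\beta\ge1$ is then $M^{\lfloor\beta\rfloor}$. A lower bound on $z(M^2)$ therefore applies to every factor below 3.

### 5.1. Unit costs

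**Theorem 3.** *For every integer $k\ge19$, there is a graph $M$ with unit costs such that*

$$
z_{LP}(M)\le\frac{5k}{2}<\frac{23k}{9}-1\le z(M^2).
$$

**Proof.** Let $H$ be the Cartesian product $K_5\,\square\,K_5\,\square\,C_k$. It consists of $k$ layers, each a $5\times5$ array whose rows and columns are cliques. The connectivity of a Cartesian product of connected graphs is at least the sum of their connectivities (Sabidussi, 1957). Thus $H$ is 10-connected.

Obtain $M$ by adding, for each 10-element subset of $V(H)$, a new node adjacent to exactly that subset. Every DSN of $M$ contains at least ten nodes of $H$. Assigning $1/10$ to the nodes of $H$ and 0 to the others gives $z_{LP}(M)\le5k/2$.

Let $L$ be feasible for $M^2$. This graph is not complete, so $L$ is connected and dominating in it. Put $A(v)=N[v]\cap V(H)$ and $A(L)=\bigcup_{v\in L}A(v)$. An added node $w$ is within two hops of a node $v$ exactly when $A(w)\cap A(v)\ne\emptyset$. Hence $A(L)$ meets every 10-element subset, and $|A(L)|\ge25k-9$.

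Suppose that $L$ has $r$ nodes in one layer. If $r\le5$, they contribute at most $25-(5-r)^2+2r\le9r+2$ elements to $A(L)$. If $r>5$, they contribute at most $25+2r\le9r$.

Now list the added nodes of $L$ after those of $H$, so that each is adjacent in $M^2$ to an earlier node. Each contributes at most nine new elements. The only exception is the first one when $L\cap V(H)=\emptyset$, which contributes ten. In all cases $|A(L)|\le9|L|+2k$, and the result follows. □

### 5.2. General costs

The next results use one construction. Let $(S,\mathcal E)$ and $(S',\mathcal E')$ be hypergraphs with nonempty families of nonempty edges. Let $\pi$ be a probability vector on $S$, and let $\lambda,k>0$. The graph $M$ has the following nodes:

- a root of cost 0;
- *upper* nodes $(s,s')\in S\times S'$ of cost $\pi_s/k$, each adjacent to the root;
- *middle* nodes $(s,e')\in S\times\mathcal E'$ of cost $\lambda\pi_s/|\mathcal E'|$, each adjacent to all $(s,s')$ with $s'\in e'$;
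- *lower* nodes $(e,e')\in\mathcal E\times\mathcal E'$, each adjacent to all $(s,e')$ with $s\in e$.

The lower nodes have a *prohibitive* cost, that is, a cost above the budget under consideration.

Let $\tau$ be the minimum $\pi$-weight of a set meeting all edges of $\mathcal E$. For $U\subseteq S'$, let $h(U)$ be the fraction of edges of $\mathcal E'$ that meet $U$.

**Lemma 2.** (a) *Let $f\in[0,1]^S$ and $f'\in[0,1]^{S'}$ give weight at least 1 to every edge of $\mathcal E$ and $\mathcal E'$, respectively. Then $Q(M)$ has a point of cost $\lambda\pi^Tf+f'(S')/k$, which is binary if $f$ and $f'$ are.*

(b) *Suppose that every lower node is within two hops of an upper or middle node of $L$. Put $U_s=\{s':(s,s')\in L\}$. Then*

$$
\sum_s\pi_s|U_s|\le k\,c(L),\qquad \tau\le\frac{c(L)}{\lambda}+\sum_s\pi_sh(U_s). \tag{4}
$$

**Proof.** For (a), assign 1 to the root, $f'_{s'}$ to $(s,s')$, $f_s$ to $(s,e')$, and 0 to the lower nodes. Delete any set of weight less than 1. The root remains, every middle node keeps an upper neighbor, and every lower node keeps a middle neighbor. Thus the remaining graph is connected.

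For (b), the first inequality follows from the costs of the upper nodes. For each $e'\in\mathcal E'$, the hypothesis implies that

$$
\{s:(s,e')\in L\}\cup\{s:U_s\cap e'\ne\emptyset\}
$$

meets every edge of $\mathcal E$. Its weight is therefore at least $\tau$. Averaging over $e'$ gives the second inequality. □

The root is three hops from every lower node. Hence (b) applies to every set that is feasible for $M^2$ and contains no lower node.

**Theorem 4.** *For every $K>0$, there is an instance with $z_{LP}(M)\le2$ and $z(M^2)>K$.*

**Proof.** Let both hypergraphs consist of all $\delta$-element subsets of a set of size $\delta^2$. Let $\pi$ be uniform and $\lambda=k=\delta$. Lemma 2(a), with $f=f'=1/\delta$, gives $z_{LP}(M)\le2$. Also, $\tau>1-1/\delta$.

Suppose that $L$ satisfies the hypothesis of Lemma 2(b) and $c(L)\le K$. At least half of the sets $U_s$ have size at most $2K\delta$. For $\delta>2K+1$, each of these satisfies $1-h(U_s)\ge(1-(2K+1)/\delta)^\delta$. Then (4) gives

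$$
\frac12\Bigl(1-\frac{2K+1}{\delta}\Bigr)^{\delta}\le\frac{K+1}{\delta}.
$$

As $\delta$ grows, the left side tends to $e^{-2K-1}/2$ and the right side tends to 0. This is a contradiction for large $\delta$. □

We next show that no polynomial-time method improves Corollary 1. We use the $\mathcal{NP}$-hardness of two gap problems.

- For every fixed $\eta\in(0,1/2)$, it is hard to distinguish vertex-weighted hypergraphs with $\tau\le\eta$ from those with $\tau\ge1-\eta$. This is the result of Dinur, Guruswami, Khot, and Regev (2005), with a sufficiently large constant edge size.
- Given $(S',\mathcal E')$ and an integer $k$, it is hard to distinguish the case in which $k$ points meet all edges from the case in which $h(U)\le2/3$ whenever $|U|\le k$. This follows from the maximum coverage theorem of Feige (1998).

**Theorem 5.** *Unless $\mathcal P=\mathcal{NP}$, the budgeted reach problem with general node costs has no polynomial-time approximation with ratio less than 3.*

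**Proof.** Reduce one satisfiability instance to both gap problems, with $\eta=1/200$. Construct $M$ with $\lambda=20$ and budget $1.1$. If the instance is satisfiable, Lemma 2(a) gives a feasible set for $M$ within the budget.

Suppose that it is unsatisfiable. If $|U|>k$, choosing a random $k$-element subset of $U$ shows that $h(U)\le2|U|/(3k)$. Together with $h(U)\le1$, this gives

$$
h(U)\le\frac23+\frac{2|U|}{9k}\qquad\text{for all }U\subseteq S'.
$$

By (4), a feasible set for $M^2$ within the budget would imply

$$
0.995\le\tau\le\frac{1.1}{20}+\frac23+\frac29(1.1)<0.97.
$$

Thus the optimal reach is 1 in the satisfiable case and at least 3 otherwise. □

### 5.3. Starting formulation

The branch-and-cut method of Li and Aneja (2017) begins with the constraints $x(N(v))\ge1$ for the nodes with $N[v]\ne V$. Let $z_0(M)$ be the LP bound given by these constraints. The next theorem shows that the other DSN constraints are essential to Theorem 1.

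**Theorem 6.** *Every instance satisfies $z(M^5)\le z_0(M)$. For every $K>0$, there is an instance with $z_0(M)\le2$ and $z(M^4)>K$.*

**Proof.** The first statement is a direct adaptation of Hochbaum and Shmoys (1986). We may assume that $M^5$ is not complete, so every node has a neighborhood constraint. Start a set $W$ with any node, and repeatedly add a node exactly three hops from $W$. At the end, every node is within two hops of $W$, and the sets $N(w)$, $w\in W$, are disjoint. A cheapest node from each gives a connected dominating set of $M^5$ of cost at most $z_0(M)$.

For the second statement, take the instance of Theorem 4. To every lower node $u$, attach a new path $u,a,b,b'$. Give $a$ a prohibitive cost and give $b,b'$ cost 0. Extending the point of Lemma 2(a) by $x_a=0$ and $x_b=x_{b'}=1$ shows that $z_0(M)\le2$.

Let $L$ be feasible for $M^4$ with $c(L)\le K$. Consider a path in $M^4$ from $b$ to the root with internal nodes in $L$. Its first node $v$ outside $\{b,b'\}$ is within four hops of $b$, and hence within two hops of $u$. Thus $v$ is not the root, so $v\in L$. Since its cost is not prohibitive, it is an upper or middle node. Lemma 2(b) now applies and gives the same contradiction as in Theorem 4. □

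## 6. Extension to terminal sets

In the generalized RLP of Chen, Ljubić, and Raghavan (2015), only pairs from a nonempty terminal set $T\subseteq V$ must communicate. Call a DSN a *$T$-DSN* if it separates two terminals that it does not contain. Let $z^T_{LP}(M)$ be the value of (1) with only these constraints. The sets charged by Procedure 1 need not contain $T$-DSNs, so a different argument is required.

Let $W\subseteq T$ be a maximal set of terminals that are pairwise at least three hops apart. For distinct $i,j\in W$, an *$(i,j)$-link* is a set that is connected in $M^4$, contains a neighbor of $i$, and contains a node within three hops of $j$. Its minimum cost $a_{ij}$ can be found by a shortest path computation. For $u\ne i$, let $\ell_i(u)$ be the minimum cost of the internal nodes of an $i$–$u$ path in $M$.

**Lemma 3.** *Let $i,j\in W$ be distinct.*

(a) *If $u\in N[j]$, then $a_{ij}\le\ell_i(u)$.*

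(b) *If $u\notin\{i,j\}$, then $a_{ij}\le\ell_i(u)$ or $a_{ji}\le\ell_j(u)$.*

**Proof.** In (a), the internal nodes of any $i$–$u$ path form an $(i,j)$-link.

For (b), take cheapest paths $i,p_1,\dots,p_r,u$ and $j,q_1,\dots,q_s,u$. By symmetry, assume that $r\ge s$. Then $r\ge1$. If $s\le1$, the set $\{p_1,\dots,p_r\}$ is an $(i,j)$-link.

If $s\ge2$, the nodes $p_t$ with odd index and the nodes $q_t$ with even index form an $(i,j)$-link, because the last selected node of each path is within two hops of $u$. The opposite parities give a $(j,i)$-link. Hence $a_{ij}+a_{ji}\le\ell_i(u)+\ell_j(u)$, which implies (b). □

**Theorem 7.** *For every connected $M$, every $c\ge0$ and every nonempty $T\subseteq V$, one can find in polynomial time a set of cost at most $z^T_{LP}(M)$ through which all terminals communicate in $M^4$.*

**Proof.** If $|W|=1$, all terminals are within four hops of each other, and the empty set suffices. Otherwise, fix $w_0\in W$. Compute a minimum-cost arborescence on $W$, directed towards $w_0$, with arc costs $a_{ij}$. Let $L$ consist of a cheapest link for each arc and a cheapest neighbor of $w_0$.

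Each $j\in W$ has a neighbor in $L$, which lies in its outgoing link if $j\ne w_0$. Every link entering $j$ is within four hops of this neighbor. Thus $L$ is connected in $M^4$, and every terminal is within three hops of $L$.

By arborescence duality (Edmonds, 1967; Fulkerson, 1974), the arborescence costs $\sum_{X\in\mathcal F}y_X$. Here $\mathcal F$ is a laminar family of nonempty subsets of $W\setminus\{w_0\}$, all $y_X$ are positive, and $\sum_{X:\,i\in X,\,j\notin X}y_X\le a_{ij}$ for all distinct $i,j$. We turn these dual variables into moats, in the sense of Jünger and Pulleyblank (1995). For $i\in X$ and $u\notin X$, define

$$
\sigma_i(X)=\sum_{X'\in\mathcal F:\ i\in X'\subsetneq X}y_{X'},\qquad
g_X(u)=\min_{i\in X}\bigl(\ell_i(u)-\sigma_i(X)\bigr).
$$

Dual feasibility gives

$$
\sigma_i(X)+y_X\le a_{ij}\qquad(i\in X,\ j\in W\setminus X). \tag{5}
$$

By Lemma 3(a), $g_X\ge y_X$ on $N[j]$ for every $j\in W\setminus X$. For $0<\theta\le y_X$, let

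$$
D(X,\theta)=\{u\notin W:g_X(u)<\theta\le g_X(u)+c_u\}.
$$

This set avoids $N(w_0)$. We claim that it separates $X$ from $W\setminus X$. It suffices to consider a path between these sets with no internal node in $W$. The value of $g_X$ is at most 0 at its first internal node and at least $\theta$ at its last node. On leaving an internal node $u$, the value increases by at most $c_u$. Hence the path meets $D(X,\theta)$, which is therefore a $T$-DSN.

Let $x$ be an optimal LP solution. Integrating $x(D(X,\theta))\ge1$ over $\theta$ gives

$$
y_X\le\sum_{u\notin W\cup N(w_0)}m_X(u)\,x_u, \tag{6}
$$

where $m_X(u)$ is the length of $I_X(u)\cap(0,c_u]$ and $I_X(u)=(-g_X(u),\,y_X-g_X(u)]$.

Fix $u\notin W$. If $m_X(u)>0$, then $g_X(u)<y_X$. By (5) and Lemma 3(b), this cannot hold for two disjoint sets. The sets with $m_X(u)>0$ therefore form a chain. For $X\subsetneq X'$ we have $g_{X'}(u)\le g_X(u)-y_X$, so their intervals are disjoint. Hence $\sum_Xm_X(u)\le c_u$.

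Summing (6) shows that the links cost at most $\sum_{u\notin N(w_0)}c_ux_u$. Finally, $N(w_0)$ is a $T$-DSN, so its cheapest node costs at most $\sum_{u\in N(w_0)}c_ux_u$. Thus $c(L)\le c^Tx$. □

## 7. Summary and conclusions

In this paper, we measured the error of the set covering relaxation of the RLP in terms of optical reach. When all node pairs must communicate, every fractional solution for reach $d$ is a convex combination of placements for reach $3d$, and no smaller factor has this property. The proof gives a combinatorial procedure that attains the optimal approximation ratio, unless $\mathcal P=\mathcal{NP}$, for the budgeted reach problem with general costs. For the starting formulation, the corresponding factor is exactly 5.

Two questions are not settled here. For an arbitrary terminal set, our results place the factor between 3 and 4. For unit costs, Theorem 3 shows that the factor 3 is needed relative to the LP bound, but it does not exclude a better approximation of the reach by other means.
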